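\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[comma,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\Ev}{\mathrm{Ev}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{How Much Must the Order of the Evidence Matter?\\ A Characterization of Predictive Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictive updating \citep{vassend} is an additive alternative to Bayes's rule that can assign hypotheses probability 0. It was derived from the idea that the order in which evidence is evaluated should be irrelevant, yet its verdicts depend on that order. I ask how large the dependence is, and whether another rule of the same kind would do better. For every rule that adds evidence on a finite continuous scale and truncates at zero, I determine exactly the factor by which it amplifies local rearrangements of weak evidence. With $n\ge4$ hypotheses the factor is at least $n-1$, and predictive updating is the only rule that attains this value. Moving toward Bayes's rule makes matters worse: under a sufficiently close approximation to it, swapping neighboring data can replace one prescribed positive posterior by any other. For predictive updating itself, I find the sharp bound on the effect of order on every weighted prediction.
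\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian who has several observations on her desk can work through them in any order she likes. Each observation multiplies the probability of each hypothesis by a likelihood, and multiplication is commutative. She cannot, however, discard a hypothesis merely because it has predicted badly. So long as its prior and its likelihoods are positive, it keeps a positive probability and continues to influence her forecasts.

\citet{vassend} argues that an agent whose aim is prediction may reasonably want to discard hypotheses. He splits updating into a combination step and a normalization step, and arrives at two rules. \emph{Inferential updating} multiplies probabilities by evidential scores and includes Bayes's rule. The other rule adds them. Write $p_i$ for the probability of $H_i$ and $e_i=\Ev[E|H_i]$ for its score on the evidence $E$.

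\begin{quote}
\textbf{Predictive updating.} Replace $p_i$ by $\max\{0,\,p_i+e_i+d\}$, where $d$ is the number that makes the results sum to 1.\footnote{Vassend specifies $d$ as the least constant for which some set $S$ of hypotheses can be given the values $p_i+e_i+d$ and the rest 0. This is the same rule: the $d$ in the text satisfies $\sum_{i\in S}(p_i+e_i+d)\le1$ for every $S$, so no $S$ admits a smaller constant.}
\end{quote}

The main premises of his derivation are motivated by the thought that the order of evaluation is arbitrary and so should not affect the outcome. But the formal commutation requirement is placed only on the part of the normalization that leaves probabilities positive, and the complete rule is not order independent. Let the prior be $(0.5,0.5,0)$, and let two data have scores $(0,0,-0.3)$ and $(0,0,0.3)$. Taken in that order they yield $(0.4,0.4,0.2)$. Taken in the other order they yield $(0.5,0.5,0)$.

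Here the discrepancy is no larger than the effect of one datum, and we might be willing to live with it. The worry is that a long inquiry offers many opportunities for such discrepancies, and that they may build on one another. This raises two questions. (1) If an agent only ever departs slightly from the order in which her evidence arrives, how far can her posterior be moved? (2) Among the rules that can exclude hypotheses, which one is moved least?

I answer both questions for the rules that add evidence to probability on some scale and then truncate at zero. The answer to the second is predictive updating, and with four or more hypotheses it is the only answer. So the concern about order does single out Vassend's rule after all, once it is treated as a matter of degree. It also counts against the compromise one might have expected to be best, namely a rule that is nearly Bayesian and excludes hypotheses only in extreme circumstances.

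Section 2 introduces the rules and a way of measuring order effects. Section 3 determines the size of the effect, characterizes predictive updating, and works out the consequences for prediction. Section 4 discusses nearly Bayesian rules and earlier work. All proofs are in the appendices.

\section{How order effects should be measured}

Fix $n\ge3$ hypotheses. I identify a \emph{datum} with its vector of scores $e\in\mathbb R^n$, and I hold the scores fixed when data are rearranged. Any order effect is then due to the rule alone.

In his Appendix F, \citet{vassend} uses H\"older's theorem to argue that combination is addition on some scale, and that normalization adds a constant on the same scale. He then narrows the options to two by assuming that normalization is additive or multiplicative. If we leave the scale open, we get a natural class of competitors to predictive updating. Call $g:[0,1]\to[0,\infty)$ a \emph{scale} if it is continuous and strictly increasing and $g(0)=0$.

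\begin{quote}
\textbf{Updating on the scale $g$.} Given a datum $e$, replace $p$ by the unique probability vector $p'$ such that, for some number $d$ and all $i$,
\[ g(p'_i)=\max\{0,\;g(p_i)+e_i+d\}. \]
\end{quote}

A linear $g$ gives predictive updating, with the slope fixing the unit in which scores are reported. Every rule in the class can exclude a hypothesis and later readmit it.\footnote{Equivalently, $p'$ maximizes $\sum_ie_ip'_i$ minus the divergence of $p'$ from $p$, for the additive Bregman divergence generated by an antiderivative of $g$. In optimization this is a step of mirror descent \citep{beck}, and the linear case is the projected gradient step of \citet{zinkevich}.} Inferential updating, with evidential measure $\exp(e_i)$, corresponds to $g=\log$. It lies outside the class because the logarithm has no lowest value, and so nothing is ever truncated.

Only differences between scores matter. I therefore define the \emph{strength} of a datum as the most it favors one hypothesis over another:
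\[ \|e\|=\max_ie_i-\min_ie_i . \]
To compare rules we also need a distance between posteriors. The raw difference in probability will not do, since a rule can make that small simply by responding sluggishly to evidence. A fairer measure is the amount of evidence the disagreement is worth. Let $\rho(p,q)$ be the least strength of a datum that would take the rule from $p$ to $q$. Applying $g$ coordinatewise, we have (see Appendix A)
\begin{equation}\label{rho} \rho(p,q)=\|g(p)-g(q)\| . \end{equation}

Now imagine that data arrive one at a time, and that an agent may leave up to $w\ge1$ of them waiting on her desk while she evaluates another. She may postpone a datum for as long as she likes, but she cannot move any datum forward by more than $w$ places. Say that such a rearrangement has \emph{backlog} $w$. Swapping some disjoint pairs of neighboring data has backlog 1.

\begin{quote}
\textbf{Order effect.} $\Omega_g(w,\delta)$ is the supremum of $\rho(p,q)$, where $p$ results from any prior and any finite stream of data of strength at most $\delta$, and $q$ results from the same prior and a rearrangement of the stream with backlog $w$.

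\textbf{Amplification.} The amplification of the rule is
\[ A(g)=\lim_{\delta\to0}\frac{\Omega_g(w,\delta)}{w\delta}. \]
\end{quote}

The evidence waiting on the desk is never worth more than $w\delta$. The amplification says how many times that amount can remain as a disagreement after the desk has been cleared. It does not change if $g$ is multiplied by a constant, so it does not reward sluggishness. Note that there is no limit on the length of the stream.

\section{Deriving the order effect}

\subsection{The size of the effect}

The order effect turns out to be governed by a function that makes no reference to streams of evidence. Suppose one hypothesis has been excluded, and $n-2$ of the others have the values $t_1,\dots,t_{n-2}$ on the scale $g$. Writing $\psi=g^{-1}$, the remaining hypothesis must have the value
\[ F(t)=g\Big(1-\sum_i\psi(t_i)\Big). \]
The domain of $F$ is $D=\{t\in[0,g(1)]^{n-2}:\sum_i\psi(t_i)\le1\}$, and $F$ is continuous and strictly decreasing in each coordinate. Its modulus of continuity and its Lipschitz constant on $D$ are
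\[ \omega(\eps)=\max_{|t-t'|_\infty\le\eps}|F(t)-F(t')|,\qquad \Lip(F)=\sup_{\eps>0}\frac{\omega(\eps)}{\eps}. \]
Let $\one$ denote a vector of ones. The following is proved in Appendices A--C.

\begin{quote}
\textbf{Theorem 1: The size of the order effect.} \emph{Let $g$ be any scale and put $\eps=w\delta$.}
\begin{enumerate}
\item $\Omega_g(w,\delta)\le\eps+\omega(\eps)$.
\item \emph{If $t\in D$, all $t_i\ge2\eps$, and $F(t)\ge\eps$, then}
\[ \Omega_g(w,\delta)\ge\eps+F(t-\eps\one)-F(t). \]
\emph{This holds even if the only rearrangements allowed are disjoint exchanges of two adjacent blocks of $w$ data.}
\item \emph{The limit $A(g)$ exists (it may be infinite), does not depend on $w$, and is given by}
\[ A(g)=1+\Lip(F). \]
\end{enumerate}
\end{quote}

For predictive updating, $F(t)=1-\sum_it_i$. Taking $t=2\eps\one$, we see that the order effect is exactly $(n-1)w\delta$ whenever $w\delta\le1/(2n-3)$.

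The mechanism is a ratchet. Compare two agents who evaluate the same data in slightly different orders. When both have excluded $H_j$, a swap like the one in the introduction gives $H_j$ a small advantage in the eyes of the first agent. Shared evidence can then lead them to exclude a different hypothesis without erasing that disagreement, and the process can be repeated. If it is applied again and again to every hypothesis except $H_1$, then $H_1$ has to pay for all the advantages at once. The function $F$ says how much evidence that payment is worth. The first part of the theorem says that no more elaborate strategy is substantially better.

\subsection{Characterization of predictive updating}

Suppose for a moment that $g$ has a continuous and positive derivative on $[0,1]$. Then Theorem 1 gives
\begin{equation}\label{smooth} A(g)=\max_p\;\sum_{i=1}^{n-1}\frac{g'(p_1)}{g'(p_i)}, \end{equation}
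where $p$ ranges over probability vectors on $n-1$ hypotheses. The ratios are rates at which evidence about one hypothesis trades against evidence about another. If any rate differs from 1, the ratchet can exploit it. This suggests that the linear scale is best, and the conclusion holds without any assumption of smoothness (see Appendix D):

\begin{quote}
\textbf{Theorem 2: Characterization of predictive updating.} \emph{Suppose $n\ge4$. Every scale $g$ satisfies}
\[ A(g)\ge n-1, \]
\emph{with equality if and only if $g$ is linear, that is, if and only if the rule is predictive updating. Moreover, $A(g)$ is finite if and only if both $g$ and $g^{-1}$ are Lipschitz.}
\end{quote}

Four hypotheses are needed for uniqueness. When $n=3$ we still have $A(g)\ge2$, but equality holds exactly when $g(a)+g(1-a)=g(1)$ for all $a\in[0,1]$.

\subsection{The effect on predictions}

Predictive updating is meant to supply weights for forecasting. If $H_i$ predicts the value $c_i$ for some quantity, the agent's forecast is $\sum_ic_ip_i$. How much can order change this forecast?

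List the numbers $c_1,\dots,c_n$ in some order, and let $\bar c_k$ be the average of the first $k$. Let $V(c)$ be the greatest total distance this running average can be made to travel:
\[ V(c)=\max_{\text{orderings}}\;\sum_{k=2}^n|\bar c_k-\bar c_{k-1}| . \]
Let $W_n$ be the maximum of $V(c)$ over $c\in\{0,1\}^n$. Appendix E proves the following.

\begin{quote}
\textbf{Theorem 3: The order effect on predictions.} \emph{Under predictive updating, let $p$ and $q$ be the posteriors obtained from a common prior by a stream of data of strength at most $\delta$ and by a rearrangement of it with backlog $w$. Then, for every $c\in\mathbb R^n$,}
\[ \Big|\sum_ic_ip_i-\sum_ic_iq_i\Big|\le(n-1)\,w\delta\,V(c). \]
\emph{If $(n-1)w\delta(1+W_n)\le1$, then for every $c$ the right side is the supremum of the left. When $c$ is the indicator of a disjunction of $k\le n/2$ hypotheses, or of its negation,}
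\[ V(c)=1+\frac13+\frac15+\dots+\frac1{2k-1}-\frac kn . \]
\end{quote}

The last expression increases with $k$, so $W_n=\frac12\log n+O(1)$. In the stated range, the largest effect on the probability of a proposition is therefore about $\frac12w\delta\,n\log n$. For example, take 100 hypotheses and data of strength at most $0.0025$. No single datum moves the probability of a hypothesis by more than $0.0025$. Swaps of neighbors can move it by $0.245$, and they can move the probability of a disjunction of 50 hypotheses by $0.603$. To three decimal places, they can do no more.

\section{Discussion of predictive updating and its competitors}

\subsection{The rules between predictive and inferential updating}

Inferential updating has no order effect at all. One might therefore expect the effect to shrink as a rule approaches it. Consider the scales
\[ g(a)=\log(1+a/\gamma),\qquad\gamma>0. \]
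Up to the choice of unit, they approach predictive updating as $\gamma\to\infty$. They approach inferential updating as $\gamma\to0$. By (\ref{smooth}),
\[ A(g)=n-1+\frac1\gamma . \]
So each step toward Bayes's rule increases the amplification. Nor is this a peculiarity of one family, as the second part of the next result shows (see Appendix F).

\begin{quote}
\textbf{Theorem 4: The cost of leaving the linear scale.} \emph{Suppose $n\ge3$.}
\begin{enumerate}
\item \emph{If $g(a)=a^\beta$ with $\beta>0$, then for small $w\delta$ the order effect lies between two positive constant multiples of $(w\delta)^{\min\{\beta,1/\beta\}}$.}
\item \emph{Let $g_1,g_2,\dots$ be scales with $g_\nu(a)-g_\nu(1)\to\log a$ for all $a\in(0,1]$. Fix a prior, a number $\delta>0$, and any two strictly positive probability vectors $p$ and $q$. For every sufficiently large $\nu$, there is a stream of data of strength at most $\delta$ on which updating on $g_\nu$ yields $p$, and on which it yields $q$ after some disjoint pairs of neighbors are swapped.}
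\end{enumerate}
\end{quote}

The rules in the second part converge to inferential updating for each fixed positive prior and each fixed stream. Yet in the limit, the posterior reached in one order tells us nothing about the posterior reached in an almost identical order. The two facts are compatible because the troublesome streams get longer as $\nu$ grows. On a nearly logarithmic scale, a tiny amount of probability near zero is worth a great deal of evidence. The ratchet builds up a disagreement about an improbable hypothesis, where it costs almost no probability, and shared evidence then carries that disagreement into the range where it matters.

\subsection{The relationship to earlier work on order and stability}

Philosophers have mostly asked whether a rule commutes. For Jeffrey conditioning, the failure to commute \citep{doring} disappears if we hold fixed the factors by which experiences change the odds \citep{field,wagner}. That reply is not available here, since the scores are already held fixed. In learning theory it is well known that scales which diverge at zero behave differently from those which do not \citep{mertikopoulos}. It is also well known that one can keep the total scores in a separate record and normalize only when reporting an opinion, as in the lazy projection of \citet{zinkevich}. This removes all order effects, but the agent's probabilities then no longer summarize what she has learned. My results concern agents who use each posterior as their next prior.

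The closest mathematical work concerns the Skorokhod problem, in which a path is confined to a region by pushes at the boundary. Predictive updating is an instance, with the simplex as the region. \citet{dupuis} show that for polyhedra with normal reflection the confined path is a Lipschitz function of the input, and \citet{krejci} give explicit upper bounds on such Lipschitz constants. Those results imply that the order effect of predictive updating is at most $C_nw\delta$ for some $C_n$. I borrow from this literature the device of subtracting the difference of the inputs from the difference of the outputs and confining the remainder to an invariant set. Theorem 3 replaces the general bound by the exact value for every prediction. Theorems 1, 2 and 4 concern nonlinear scales, where a Lipschitz bound can fail, and I know of no earlier version of them.

Several other studies address neighboring questions. \citet{shamir} let a learner permute data locally, and study the effect on regret under delayed feedback. \citet{nguyen} bound the order sensitivity of one pass of unconstrained gradient descent. There the effect comes from gradients that depend on the current state, and the bound grows with the number of data. \citet{vansover} separate Euclidean from non-Euclidean mirror descent by sensitivity to the starting point. In the present paper the two agents share both their starting point and their scores.

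\section{Conclusion}

An agent who updates on a finite scale pays for the ability to discard hypotheses with some sensitivity to order. The price can be computed exactly. With $n\ge4$ hypotheses, the lowest possible amplification is $n-1$, and only predictive updating achieves it. This supports Vassend's pair of rules by an argument that does not assume normalization to be additive or multiplicative. Inferential updating avoids order effects by never truncating, predictive updating minimizes them among the scales that truncate, and nonlinear compromises between the two are worse in this respect than either.

These are worst-case results. They do not say how large order effects will be for data drawn from a particular distribution, or which rule will then predict best. They do give a user of predictive updating a guarantee that holds however long her inquiry lasts, and they show that for weak evidence the guarantee cannot be improved.

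\appendix

\section{The upper bound on the order effect}

This appendix sets up notation and proves (\ref{rho}) and part 1 of Theorem 1. Let $b_j$ be the $j$th unit vector and $\one_B$ the indicator vector of a set $B$. Inequalities, minima, and the positive and negative parts $v^+$ and $v^-$ are taken coordinatewise. Write $u\equiv v$ if $u-v$ is a multiple of $\one$.

Extend $\psi$ to an increasing homeomorphism of $[0,\infty)$. Represent a probability vector $p$ by its \emph{state} $x=g(p)$, which belongs to
\[ X=\Big\{x\ge0:\sum_i\psi(x_i)=1\Big\}. \]
For $v\in\mathbb R^n$, the sum $\sum_i\psi((v_i+d)^+)$ is continuous in $d$, runs from 0 to $\infty$, and is strictly increasing where it is positive. So exactly one $d$ gives $(v+d\one)^+\in X$. Call this state $N(v)$. A datum $e$ takes $x$ to $N(x+e)$.

The datum $y-x$ takes the state $x$ to the state $y$. Conversely, suppose $e$ takes $x$ to $y\ne x$ with constant $d$. Then $e+d\one\le y-x$, with equality wherever $y_i>0$. The largest coordinate of $y-x$ is positive, so equality holds there. Thus $e+d\one$ has the same maximum as $y-x$ and no larger a minimum, and $\|e\|\ge\|y-x\|$. This proves (\ref{rho}).

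Now take a stream of length $T$. Let the first agent evaluate the stream followed by $w$ zero data. Let the second evaluate $w$ zero data followed by the rearranged stream. Zero data have no effect. Write $x^\tau$ and $y^\tau$ for the agents' states after $\tau$ steps, and $P^\tau$ for the sum of the first agent's data so far minus the sum of the second's. By the backlog condition, every datum of the stream that the second agent has evaluated has also been evaluated by the first. So $P^\tau$ is a sum of at most $w$ data, and
\[ \|P^\tau\|\le\eps,\qquad P^0=P^{T+w}=0 . \]

Put $z^\tau=x^\tau-y^\tau-P^\tau$. Let $\lambda^\tau\ge0$ and $\mu^\tau\ge0$ be the amounts added by truncation to the two agents' states at step $\tau$. Then
\begin{equation}\label{push}
z^\tau-z^{\tau-1}\equiv\lambda^\tau-\mu^\tau,\qquad
\lambda^\tau_i>0\Rightarrow x^\tau_i=0,\qquad
\mu^\tau_i>0\Rightarrow y^\tau_i=0 .
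\end{equation}
Since $z^0=0$, it suffices to show that $\|z^\tau\|\le\eps+\omega(\eps)$ whenever $\|z^\tau\|>\|z^{\tau-1}\|$.

Fix such a $\tau$ and drop the superscript. Let $z_j$ be a largest and $z_k$ a smallest coordinate of $z$. The difference $z_j-z_k$ has just increased, so $\lambda_j>0$ or $\mu_k>0$. Interchanging the agents and changing the signs of $z$ and $P$ turns the second case into the first, so assume $\lambda_j>0$. Then $x_j=0$, and for every $i$,
\[ x_i-y_i=z_i+P_i\le z_j+P_i=-y_j-P_j+P_i\le\eps . \]
Let $t=(x_i)_{i\ne j,k}$. Because $x_j=0$, we have $x_k=F(t)$. Because $y_i\ge(x_i-\eps)^+$ for all $i$, we have $y_k\le F((t-\eps\one)^+)\le F(t)+\omega(\eps)$. Therefore
\[ \|z\|=z_j-z_k=-y_j+(P_k-P_j)+(y_k-x_k)\le\eps+\omega(\eps). \]
At the last step $z=x-y$, which gives the bound.

\section{The lower bound on the order effect}

Here I construct the ratchet and prove part 2 of Theorem 1. Let $K$ be the set of vectors $v$ with $v\equiv x$ for some $x\in X$. Say that an agent is \emph{at} $v\in K$ if her state is this $x$. If both $v$ and $v+e$ are in $K$, then the datum $e$ takes her from $v$ to $v+e$. We need three facts.

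\begin{enumerate}
\item[(K1)] If $0\le v\le x$ for some $x\in X$, then $v\in K$. Indeed, $\sum_i\psi(v_i)\le1$, so $v+d\one\in X$ for some $d\ge0$.
\item[(K2)] If $u,v\in K$, then $\min(u,v)\in K$. Write $u=x+a\one$ and $v=x'+a'\one$ with $x,x'\in X$ and, say, $a\ge a'$. Then $\min(u,v)-a'\one$ lies between $0$ and $x'$.
\item[(K3)] If $x\in X$, $x_j=0$, and $x_i\ge s\ge0$ for all $i\ne j$, then $x+sb_j\in K$. This holds because $x+sb_j-s\one$ lies between $0$ and $x$.
\end{enumerate}

Fix any common prior. Call a vector $l$ \emph{attainable} if the agents can be left at points $u$ and $v$ with $u-v\equiv l$, where the first evaluates a stream of data of strength at most $\delta$ and the second evaluates it after disjoint exchanges of adjacent blocks of $w$ data. The vector 0 is attainable, and $\Omega_g(w,\delta)\ge\|l\|$ for every attainable $l$.

\begin{quote}
\textbf{Lemma 1.} \emph{If $l$ is attainable and both $v'+l$ and $v'$ are in $K$, then the agents can be left at $v'+l$ and $v'$.}
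\end{quote}

\emph{Proof.} First bring them to $v+l$ and $v$ for some $v$. For real $a$ put $v(a)=\min(v+a\one,v')$.\footnote{This path is a tropical line segment in the sense of \citet{develin}. An ordinary segment need not stay in $K$.} By (K2), both $v(a)$ and $v(a)+l=\min(v+l+a\one,v'+l)$ lie in $K$. For $a$ sufficiently negative $v(a)\equiv v$, and for $a$ sufficiently large $v(a)=v'$. The vectors $v(a+\delta)-v(a)$ have coordinates in $[0,\delta]$. Giving finitely many of them in succession to both agents completes the move. \hfill$\square$

\begin{quote}
\textbf{Lemma 2.} \emph{Let $x,y\in X$ have $x_j=y_j=0$ and all other coordinates at least $\eps$. Suppose $x-y+rb_j$ is attainable, where $x+|r|b_j$ and $y+|r|b_j$ are in $K$. Then $x-y+sb_j$ is attainable whenever $|s|\le\eps$.}
\end{quote}

By (K3), the condition about $K$ is automatic if $|r|\le\eps$.

\emph{Proof.} Use Lemma 1 to bring the agents to $x+r^+b_j$ and $y+r^-b_j$. For $0\le a\le|r|$, the vector $x+ab_j=\min(x+|r|b_j,x+a\one)$ is in $K$. For $a\le0$ we have $N(x+ab_j)=x$. The same holds for $y$. So enough shared copies of the datum $-\delta b_j$ bring the agents to $x$ and $y$.

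Suppose $s\ge0$. Give the first agent $w$ copies of $-(s/w)b_j$ and then $w$ copies of $(s/w)b_j$. Give the second agent these two blocks in the opposite order. The first agent stays at $x$ during her first block, and by (K3) she then moves to $x+sb_j$. The second moves to $y+sb_j$ and back to $y$. For $s<0$, interchange their roles. \hfill$\square$

\begin{quote}
\textbf{Lemma 3.} \emph{Let $t\in D$ have all $t_i\ge2\eps$ and $F(t)\ge\eps$. Then $-L^*b_1$ is attainable whenever $0\le L^*<\eps+F(t-\eps\one)-F(t)$.}
\end{quote}

\emph{Proof.} For $L^*\le\eps$, apply Lemma 2 with $j=1$, $r=0$ and $x=y=(0,F(t),t)$. Otherwise choose $\eta\in(0,\eps)$ such that $(L^*-\eps)/\eta$ is an integer, and so small that
\begin{equation}\label{eta}
F(t-\eta\one)-F(t)\le\eps,\qquad \eps-\eta+F(t-(\eps-\eta)\one)-F(t)\ge L^* .
\end{equation}

Suppose that $l=-Lb_1+\eta\one_B$ is attainable, where $\eps\le L\le L^*$ and $B\subseteq\{2,\dots,n\}$. Let $j\ge2$ be outside $B$. I claim that $l+\eta b_j$ is attainable. Index the coordinates of $t$ by $\{2,\dots,n\}\setminus\{j\}$, and for $0\le r\le\eps-\eta$ put
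\[ t(r)=t-r\one-\eta\one_B,\qquad h(r)=r+F(t(r))-F(t). \]
By (\ref{eta}) and the monotonicity of $F$, we have $h(0)\le L\le h(\eps-\eta)$. Choose $r$ with $h(r)=L$.

Let $x$ have $x_1=F(t)$, $x_j=0$, and remaining coordinates $t$. Let $y$ have $y_1=F(t(r))$, $y_j=0$, and remaining coordinates $t(r)$. Both are states, and all their coordinates other than the $j$th are at least $\eps$. Moreover,
\[ x-y+rb_j=l+r\one . \]
Lemma 2 with $s=r+\eta\le\eps$ proves the claim.

Applying the claim for $j=2,\dots,n$ in turn leads from $-Lb_1$ to $-Lb_1+\eta\one_{\{2,\dots,n\}}\equiv-(L+\eta)b_1$. Starting at $L=\eps$, we reach $L^*$ after finitely many rounds. \hfill$\square$

Since $\|-L^*b_1\|=L^*$, part 2 of Theorem 1 follows.

\section{The formula for the amplification}

It remains to prove part 3 of Theorem 1. Part 1 gives $\Omega_g(w,\delta)/\eps\le1+\Lip(F)$. Put
\[ \Lambda=\liminf_{\delta\to0}\Omega_g(w,\delta)/\eps-1 . \]
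We must show that $\Lip(F)\le\Lambda$, and we may assume that $\Lambda$ is finite.

Let $D^\circ$ consist of those $t\in D$ with all $t_i>0$ and $F(t)>0$. Take $t\in D^\circ$ and $0<h<\min_it_i$. For small $\eps$, part 2 applies at each of the points $t-k\eps\one$ with $0\le k<\lfloor h/\eps\rfloor$. Adding the resulting inequalities gives
\[ F(t-\lfloor h/\eps\rfloor\eps\one)-F(t)\le\lfloor h/\eps\rfloor\,(\Omega_g(w,\delta)-\eps). \]
Letting $\delta\to0$ along a sequence that realizes the lower limit, we get
\begin{equation}\label{diag} F(t-h\one)-F(t)\le\Lambda h . \end{equation}

Next take $u\le t$ in $D^\circ$. The segment between them lies in $D^\circ$. Divide it into pieces whose length in the maximum norm is less than $\min_iu_i$. Monotonicity and (\ref{diag}), applied to each piece, give $F(u)-F(t)\le\Lambda|t-u|_\infty$. For arbitrary $t,t'\in D^\circ$ it follows that
\[ F(t')-F(t)\le F(\min(t,t'))-F(t)\le\Lambda|t-t'|_\infty . \]
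As $D^\circ$ is dense in $D$, this shows that $\Lip(F)\le\Lambda$.

The last paragraph also shows that $\Lip(F)$ is the least constant for which (\ref{diag}) always holds. If $g'$ is continuous and positive, and $t=(g(p_2),\dots,g(p_{n-1}))$, then the derivative of $F$ in the direction $-\one$ is $\sum_{i=2}^{n-1}g'(p_1)/g'(p_i)$. This yields (\ref{smooth}).

\section{Characterization of predictive updating}

This appendix proves Theorem 2 and the remark about $n=3$. Suppose $\Lambda=\Lip(F)$ is finite. Put $A=1+\Lambda$, $m=n-1$, and
\[ Y=\Big\{x\in[0,\infty)^m:\sum_i\psi(x_i)\ge1\Big\}. \]
I first show that
\begin{equation}\label{move}
\text{if $x\in Y$, $h\ge0$ and $x'=x+h(Ab_k-\one)\ge0$, then $x'\in Y$.}
\end{equation}
Let $t$ be $x$ with its $k$th coordinate deleted. If $t-h\one\notin D$, the conclusion is immediate. Otherwise let $h'\in[0,h]$ be least such that $t-h'\one\in D$. Then $F(t-h'\one)\le x_k$: if $h'=0$ this is because $x\in Y$, and if $h'>0$ the left side is 0. Hence $F(t-h\one)\le x_k+\Lambda h=x'_k$, which says that $x'\in Y$.

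\emph{The inequality.} Start at $x=g(1/m)\one$ and apply (\ref{move}) once for each $k$, with the same small $h>0$. We find that $x+h(A-m)\one\in Y$. Therefore $A\ge m$.

\emph{The case of equality.} Suppose $A=m$. Let $x\in Y$ and $x'$ be strictly positive vectors with the same sum of coordinates. For a large constant $C$, the numbers $h_k=C+(x'_k-x_k)/m$ are nonnegative, and
\[ x'-x=\sum_kh_k(mb_k-\one). \]
Apply (\ref{move}) with $h=h_k/M$ for $k=1,\dots,m$, and run through this cycle $M$ times. Every point visited is within $O(1/M)$ of the segment from $x$ to $x'$, and so is positive when $M$ is large. Hence $x'\in Y$.

Now suppose that two positive probability vectors on $m$ hypotheses had $\sum_ig(p_i)<\sum_ig(q_i)$. Then $g(p)\in Y$ would have the same sum as $\theta g(q)$ for some $\theta\in(0,1)$. But $\theta g(q)\notin Y$, a contradiction. So $\sum_ig(p_i)$ is constant on positive probability vectors, and by continuity
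\begin{equation}\label{flat} \sum_{i=1}^mg(p_i)=g(1)\quad\text{for every probability vector $p$ on $m$ hypotheses.} \end{equation}
Conversely, (\ref{flat}) gives $F(t)=g(1)-\sum_it_i$, and hence $A=m$.

When $m=2$, (\ref{flat}) is the condition stated for $n=3$. When $m\ge3$, compare $(a,a',1-a-a',0,\dots)$ with $(a+a',0,1-a-a',0,\dots)$. We get $g(a+a')=g(a)+g(a')$ whenever $a+a'\le1$, and since $g$ is continuous it is linear. Linear scales plainly satisfy (\ref{flat}).

\emph{Finiteness.} If $g$ and $\psi$ are Lipschitz, so is $F$. Conversely, suppose $\Lambda<\infty$ and $n\ge4$. For $a,a',h\ge0$ with $a+a'+h\le1$, evaluate $F$ at the two points whose first coordinates are $g(a')$ and $g(a'+h)$, whose second coordinate is $g(1-a-a'-h)$, and whose other coordinates are 0. The result is
\[ g(a+h)-g(a)\le\Lambda\,(g(a'+h)-g(a')). \]
Setting one of $a,a'$ equal to 0 shows that every increment of $g$ over an interval of length $h$ lies between $g(h)/\Lambda$ and $\Lambda g(h)$. If $h=1/M$ for an integer $M$, then $g(1)$ is a sum of $M$ such increments. So every such increment lies between $g(1)h/\Lambda^2$ and $\Lambda^2g(1)h$. By addition these bounds extend to rational $h$, and by continuity to all $h$. Thus $g$ and $g^{-1}$ are Lipschitz.

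\section{The order effect on predictions}

This appendix proves Theorem 3. States are now probability vectors. Put $\kappa=(1-1/n)\eps$, so that $n\kappa=(n-1)\eps$. For a nonempty set $J$ of indices, let $\bar c_J$ be the average of $c$ over $J$. Let $u^J$ have coordinates $c_i-\bar c_J$ on $J$ and 0 elsewhere, and let $V_J$ be the value of $V$ on $(c_i)_{i\in J}$. Then $V_J=0$ for singletons, and otherwise
\begin{equation}\label{rec} V_J=\max_{i\in J}\big(V_{J\setminus i}+|\bar c_J-\bar c_{J\setminus i}|\big). \end{equation}
Comparing coordinates shows that $u^J-u^{J\setminus i}=(\bar c_J-\bar c_{J\setminus i})(|J|b_i+\one_{J^c}-\one)$. So for every $z$ whose coordinates sum to 0,
\begin{equation}\label{key}
u^J\cdot z=u^{J\setminus i}\cdot z+(\bar c_J-\bar c_{J\setminus i})\Big(|J|z_i+\sum_{j\notin J}z_j\Big).
\end{equation}

\emph{The bound.} Use the setting of Appendix A, but subtract from each $P^\tau$ the average of its coordinates. Then $|P^\tau_i|\le\kappa$, the coordinates of $z^\tau$ sum to 0, and (\ref{push}) still holds. In particular,
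\begin{equation}\label{kappa}
\lambda^\tau_i>0\Rightarrow z^\tau_i\le\kappa,\qquad \mu^\tau_i>0\Rightarrow z^\tau_i\ge-\kappa .
\end{equation}
Let $M_J(z)$ be the maximum of $u^J\cdot z'$ over all vectors $z'$ obtained by permuting the coordinates of $z$. I show by induction on $|J|$ that $M_J(z^\tau)\le n\kappa V_J$ for all $\tau$. For singletons both sides vanish. For larger $J$, since $z^0=0$, it is enough to consider a step at which $M_J(z^\tau)>M_J(z^{\tau-1})$.

Choose a permutation attaining $M_J(z^\tau)$, and let $z,\lambda,\mu$ be the results of applying it to $z^\tau,\lambda^\tau,\mu^\tau$. Since $u^J\cdot\one=0$, (\ref{push}) gives $u^J\cdot(\lambda-\mu)>0$. So some $i\in J$ has either $u^J_i>0$ and $\lambda_i>0$, or $u^J_i<0$ and $\mu_i>0$.

In the first case, $z_i\le\kappa$ by (\ref{kappa}). For $j\notin J$ we have $u^J_j=0<u^J_i$, so $z_j\le z_i$; otherwise exchanging $z_i$ and $z_j$ would improve the permutation. Thus the last factor in (\ref{key}) is at most $n\kappa$, while $\bar c_J-\bar c_{J\setminus i}=u^J_i/(|J|-1)$ is positive. In the second case, the same reasoning shows that the last factor is at least $-n\kappa$, while $\bar c_J-\bar c_{J\setminus i}$ is negative. Either way, the induction hypothesis and (\ref{rec}) give
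\[ M_J(z^\tau)\le M_{J\setminus i}(z^\tau)+n\kappa\,|\bar c_J-\bar c_{J\setminus i}|\le n\kappa V_J . \]
At the last step $z^\tau=p-q$. Taking $J=\{1,\dots,n\}$, and applying the result to both $c$ and $-c$, proves the bound.

\emph{Sharpness.} Assume $(n-1)\eps(1+W_n)\le1$. Let $Z$ be the space of vectors with coordinate sum 0, and let $z\in Z$ be attainable. Then $z$ is the difference of two posteriors. The bound just proved gives $\sum_iz_i^+\le(n-1)\eps W_n$, and part 1 of Theorem 1 gives $|z_j|\le\|z\|\le(n-1)\eps$ for each $j$.

Fix $j$. Define $z'\in Z$ by $z'_j=0$ and $z'_i=z_i+z_j/(n-1)$ for $i\ne j$. Since $\sum_i|z'_i|\le\sum_i|z_i|$, the number
\[ \theta=\frac{1-\sum_i(z'_i)^+}{n-1} \]
is at least $\eps$. Define probability vectors by $x_j=y_j=0$ and, for $i\ne j$, $x_i=(z'_i)^++\theta$ and $y_i=(z'_i)^-+\theta$. Then $z\equiv x-y+rb_j$ with $r=nz_j/(n-1)$. As $|r|/n\le\eps$, subtracting $(|r|/n)\one$ from $x+|r|b_j$ or from $y+|r|b_j$ leaves a probability vector. So Lemma 2 applies, and both vectors $z'\pm\eps(b_j-\one/n)$ are attainable. These are the orthogonal projections of $z$, within $Z$, onto the two hyperplanes on which the $j$th coordinate equals $\pm\kappa$. By continuity, the closure $R$ of the set of attainable vectors in $Z$ is preserved by all such projections.

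Relabel the hypotheses so that the order $1,\dots,n$ attains $V(c)$. Write $u^k=u^{\{1,\dots,k\}}$, and choose $\sigma_k=\pm1$ so that $\sigma_k(\bar c_k-\bar c_{k-1})\ge0$. Start from $\zeta^1=0$. For $k=2,\dots,n$, project $\zeta^{k-1}$ cyclically onto the hyperplanes $\{z\in Z:z_j=\sigma_k\kappa\}$ for $j=k,\dots,n$. These have a common point, because the first coordinate is unconstrained. In a Euclidean space, cyclic orthogonal projections onto finitely many affine subspaces with a common point converge to a common point \citep{halperin}. Call the limit $\zeta^k\in R$.

Each of these projections moves along a vector $b_j-\one/n$ with $j\ge k$, which is orthogonal to $u^{k-1}$. So (\ref{key}) gives
\[ u^k\cdot\zeta^k=u^{k-1}\cdot\zeta^{k-1}+n\kappa\,|\bar c_k-\bar c_{k-1}| . \]
Summing over $k$, we obtain $c\cdot\zeta^n=n\kappa V(c)$. Since $\zeta^n\in R$, the bound is the supremum.

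\emph{Disjunctions.} Let $V(k,k')$ be the value of $V$ on $k$ ones and $k'$ zeros. It is symmetric in $k$ and $k'$. Put $m=k+k'$ and $O_k=\sum_{j=1}^k1/(2j-1)$. I show by induction on $m$ that $V(k,k')=O_k-k/m$ when $k\le k'$. This is clear for $k=0$. For $k\ge1$, removing a one in (\ref{rec}) gives
\[ O_{k-1}-\frac{k-1}{m-1}+\frac{k'}{m(m-1)}=O_{k-1}+\frac{2k'}{m(m-1)}-\frac km . \]
Since $m(m-1)-2k'(2k-1)=(k'-k)(k'-k+1)\ge0$, this is at most $O_k-k/m$, with equality if $k=k'$. If $k=k'$, removing a zero gives the same value by symmetry. If $k<k'$, removing a zero gives
\[ O_k-\frac k{m-1}+\frac k{m(m-1)}=O_k-\frac km . \]
This completes the induction.

\section{The cost of leaving the linear scale}

This appendix proves Theorem 4.

\emph{Power scales.} Here $F(t)=(1-\sum_it_i^{1/\beta})^\beta$. On $[0,1]$, one of the functions $a^\beta$ and $a^{1/\beta}$ is Lipschitz and the other is H\"older with exponent $\min\{\beta,1/\beta\}$. So part 1 of Theorem 1 gives the upper bound.

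For the lower bound use part 2; the case $\beta=1$ is already known. If $\beta<1$, choose $t$ with equal coordinates and $F(t)=\eps$. Those coordinates tend to $(n-2)^{-\beta}$ as $\eps\to0$. Hence $1-\sum_i(t_i-\eps)^{1/\beta}\ge C\eps$ for some $C>0$ and all small $\eps$, and so $\Omega_g(w,\delta)\ge(C\eps)^\beta$. If $\beta>1$, choose $t=2\eps\one$. Then $F(t)\to1$, and
\[ F(\eps\one)-F(2\eps\one)\sim\beta(n-2)(2^{1/\beta}-1)\eps^{1/\beta}. \]

\emph{Nearly logarithmic scales.} The functions $g_\nu-g_\nu(1)$ are monotone and have a continuous limit, so they converge locally uniformly on $(0,1]$. Together with $g_\nu\ge0$, this implies that for $a\in(0,1]$,
\begin{equation}\label{log}
g_\nu(a)\to\infty,\qquad \psi_\nu(g_\nu(a)+s)\to a\exp(s)\quad\text{if }a\exp(s)<1,
\end{equation}
locally uniformly in $a$ and $s$. For a fixed positive prior and a fixed datum, apply (\ref{log}) with values of $d$ just above and just below the logarithm of the Bayesian normalizing factor. This shows that the normalizing constants, and hence the posteriors, converge to the inferential ones. Iterating gives the convergence on fixed streams mentioned in Section 4.1.

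Now let $w=1$, so that $\eps=\delta$. By Lemma 1, it suffices to show that $l^*=g_\nu(p)-g_\nu(q)$ is attainable for all large $\nu$. This is trivial if $p=q$. Otherwise $\|l^*\|$ converges to $\|\log p-\log q\|>0$. After decreasing $\delta$ if necessary, we can choose $L$ with $\delta\le\|l^*\|\le L$ for all large $\nu$. Fix $a\in(0,1/n)$ so small that
\[ (n-2)\,a\exp(L)<1-\exp(-\delta/2). \]
Drop the subscript $\nu$, and let $t$ have all its coordinates equal to $g((1-a)/(n-2))$, so that $F(t)=g(a)$. By (\ref{log}) and the choice of $a$, all sufficiently large $\nu$ satisfy
\begin{gather}
g(a)\ge2L,\qquad F(t-\delta\one)-F(t)\ge g(1-\exp(-\delta))-g(a)>L,\label{c1}\\
g(1-(n-2)a)+\delta/2>g(1),\label{c2}\\
\psi(g(1)-\delta/2)+(n-2)\,\psi(g(a)+L)<1.\label{c3}
\end{gather}

Fix such a $\nu$. Relabel the hypotheses and add a constant to $l^*$ so that its smallest coordinate is $l^*_1=-\|l^*\|$ and its largest is $l^*_2=0$. By (\ref{c1}) and Lemma 3, the vector $l^*_1b_1$ is attainable. It agrees with $l^*$ in the first two coordinates. We correct the others one at a time.

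Suppose $l$ is attainable, agrees with $l^*$ in the first two coordinates, and has all its coordinates in $[l^*_1,0]$. Let $j\ge3$. Choose $\alpha\in[l^*_1+\delta/2,-\delta/2]$ with $|l^*_j-\alpha|\le\delta/2$. For $k=1,2$, let $q^k$ be the probability vector that gives 0 to $H_j$, gives $1-(n-2)a$ to $H_k$, and gives $a$ to every other hypothesis. As $q'$ moves along the segment from $q^1$ to $q^2$, consider
\[ \sum_{i\ne j}\psi\big(g(q'_i)+l_i-\alpha\big). \]
Every argument of $\psi$ here is at least $g(a)-L\ge L$. The sum is less than 1 at $q^1$ by (\ref{c3}), and greater than 1 at $q^2$ by (\ref{c2}). Choose $q'$ at which it equals 1.

Put $y=g(q')$, and define $x$ by $x_j=0$ and $x_i=y_i+l_i-\alpha$ for $i\ne j$. Both are states, and all their coordinates other than the $j$th are at least $L$. Also $l\equiv x-y+rb_j$, where $r=l_j-\alpha$ and $|r|\le L$. By (K3), Lemma 2 applies. Taking $s=l^*_j-\alpha$ shows that $l$ remains attainable when its $j$th coordinate is replaced by $l^*_j$. After doing this for $j=3,\dots,n$, we have attained $l^*$.

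\end{document}
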